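# HOW FAST MAY THE ACCURACY OF A RELAXATION METHOD DECAY? A CONVERGENCE CRITERION THAT DEPENDS ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

UDC 519.853

This paper concerns the problem

$$\min_{x\in D} f(x), \tag{1}$$

in which $D\subset\mathbb R^n$ is a nonempty closed convex set, possibly unbounded, and $f$ is continuously differentiable.

Throughout, $g=\nabla f$, $f^*=\inf_D f\ge-\infty$, and $X^*$ is the (possibly empty) solution set. We write $f_k=f(x_k)$, $g_k=g(x_k)$, and $t_+=\max\{t,0\}$. The letter $C$ denotes positive constants that may change from line to line.

**Definition 1** (see [6]). *Condition A* holds with constant $\varkappa>0$ if $f(x)-\varkappa\|x\|^2$ is concave on $D$.

This is equivalent to the inequality used as the definition in [6], and it implies

$$f(y)\le f(x)+\langle g(x),y-x\rangle+\varkappa\|y-x\|^2\quad\forall x,y\in D. \tag{2}$$

**Definition 2.** A problem (1) satisfying Condition A belongs to

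1) the class $\mathcal C_n$ if $f$ is convex on $D$;

2) the class $\mathcal P_n$ if $f$ is differentiable, pseudoconvex and Lipschitz with constant $M$ on $\mathbb R^n$, and $\|g(x)\|\ge\theta>0$ on $D$.

The *effective dimension* of the class is $d=n$ for $\mathcal C_n$ and $d=n-1$ for $\mathcal P_n$.

These are the two settings of Gabidullina [6], with the boundedness assumptions removed. We recall the method proposed there. Fix $x_0\in D$, $\lambda\in(0,1)$, $\varepsilon_0>0$, and accuracies $1\ge\sigma_0\ge\sigma_1\ge\dots>0$.

**Algorithm 1.**

0. Put $\varphi_k(y)=\langle g_k,y-x_k\rangle+\varepsilon_k\|y-x_k\|^2$ and $\Delta_k=-\min_D\varphi_k$. If $\Delta_k=0$, stop, since $x_k\in X^*$. Otherwise put $s_k=y_k-x_k$, where $y_k\in D$ is any point with
$$\varphi_k(y_k)\le-\sigma_k\Delta_k. \tag{3}$$

1. Let $i_k$ be the least $i\ge1$ that passes one of the following two tests, selected in advance:
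$$f_k-f(x_k+\lambda^is_k)\ge-\lambda^i(1-\lambda)\langle g_k,s_k\rangle, \tag{4}$$
$$f_k-f(x_k+\lambda^is_k)\ge\lambda^i(1-\lambda)\varepsilon_k\|s_k\|^2. \tag{5}$$
Put $\lambda_k=\lambda^{i_k}$ and $x_{k+1}=x_k+\lambda_ks_k$.

2. Put $\varepsilon_{k+1}=\varepsilon_k\lambda^{1-i_k}$ and repeat.

Algorithm 2 keeps $\varepsilon_k=\varepsilon_0$ instead. A *run* is any sequence produced by either algorithm with either test. It is *minimizing* if it stops or if $f_k\to f^*$.

Convergence is proved in [6] under two assumptions: $\sigma_k\ge\sigma>0$, and $D$ (for convex $f$, only $X^*$) is bounded. We ask how fast $\sigma_k$ may tend to zero when no boundedness is assumed.

**Definition 3.** The accuracies satisfy *Condition* $S_d$ if

$$\sum_k\sigma_k=\infty\quad(d\le1),\qquad\qquad \sum_{k\ge1}\frac{\sigma_k^{\,p}}{k}=\infty,\quad p=\frac d{2d+4}\quad(d\ge2).$$

Our main result is that **all runs on all problems of a class of effective dimension $d$ are minimizing if and only if Condition $S_d$ holds.** Thus for $d\ge2$ the choice $\sigma_k=(k+1)^{-a}$ fails for every $a>0$, while $\sigma_k=(\ln(k+3))^{-a}$ works exactly when $a\le2+4/d$. For constant accuracy $\sigma$ we deduce that reaching a fixed error from a bounded distance takes $\exp(\Theta(\sigma^{-p}))$ iterations in the worst case.

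The test (3) also appears in [2, 4, 7, 10]. The rates $O(1/k)$ and $o(1/k)$ of [7, 10] for convex problems concern a fixed accuracy and a level set lying within bounded distance of $X^*$. On an unbounded level set a stationary sequence need not be minimizing [1]. Results excluding such false convergence are given in [12] for exact gradient projection and in [13] for a class of descent methods. The nearest criterion known to us is that of Livshits and Temlyakov [8] for a different method: the weak greedy algorithm with monotone weakness parameters $t_k$ always converges in Hilbert space if and only if $\sum t_k/k=\infty$. With $t_k=\sqrt{\sigma_k}$, this is the limit of $S_d$ as $d\to\infty$. We know of no earlier criterion for descent methods with an exponent depending on the dimension.

**Remark 1.** If $D=\mathbb R^n$, then $\Delta_k=\|g_k\|^2/(4\varepsilon_k)$, and (3) gives $-\langle g_k,s_k\rangle\ge\sqrt{\sigma_k}\,\|g_k\|\,\|s_k\|$. Hence $\sum\sigma_k=\infty$ is the classical requirement, coming from Zoutendijk's theorem [9, Sec. 3.2], that the squared cosines of the descent angles have infinite sum. We shall see that it suffices for bounded runs, but is far from sufficient in general, even for convex functions in the plane.

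In Lemmas 1 and 2 the problem belongs to one of the two classes, and constants depend only on $n,\lambda,\varepsilon_0,\varkappa,M,\theta$. Lemma 1 is essentially contained in [6].

**Lemma 1.** *There are constants $\bar\varepsilon,\mu>0$ such that every run satisfies $\varepsilon_0\le\varepsilon_k\le\bar\varepsilon$ and*

$$f_k-f_{k+1}\ge\mu\sigma_k\Delta_k,\qquad f_k-f_{k+1}\ge\mu\sqrt{\sigma_k\Delta_k}\,\|x_{k+1}-x_k\|. \tag{6}$$

*If $\varkappa\le\varepsilon_0$, then $\lambda_k=\lambda$ and $\varepsilon_k=\varepsilon_0$ for all $k$.*

**Proof.** By (3), $-\langle g_k,s_k\rangle\ge\varepsilon_k\|s_k\|^2+\sigma_k\Delta_k$. In particular, (4) implies (5). If $t=\lambda^i\le\lambda\varepsilon_k/\varkappa$, then (2) gives

$$f_k-f(x_k+ts_k)\ge-t\langle g_k,s_k\rangle-t\lambda\varepsilon_k\|s_k\|^2\ge-t(1-\lambda)\langle g_k,s_k\rangle,$$

so both tests are passed. This proves the last assertion. It also shows that $i_k>1$ implies $\lambda^{i_k-1}>\lambda\varepsilon_k/\varkappa$. Hence $\varepsilon_k\le\max\{\varepsilon_0,\varkappa/\lambda\}$ and $\lambda_k\ge\min\{\lambda,\lambda^2\varepsilon_0/\varkappa\}$ for all $k$.

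By (5), $\|x_{k+1}-x_k\|^2\le C(f_k-f_{k+1})$. Then (2) yields

$$\lambda_k\sigma_k\Delta_k\le-\lambda_k\langle g_k,s_k\rangle\le f_k-f_{k+1}+\varkappa\|x_{k+1}-x_k\|^2\le C(f_k-f_{k+1}).$$

This gives the first inequality in (6). The second follows by taking the geometric mean of the last two estimates. ■

Put $K=1$ for $\mathcal C_n$ and $K=M/\theta$ for $\mathcal P_n$. As in [6, 11],

$$f(x)-f(y)\le K\langle g(x),x-y\rangle\quad\text{if }x,y\in D,\ f(y)\le f(x). \tag{7}$$

For $\mathcal C_n$ this is convexity. For $\mathcal P_n$, the point $y'=y+M^{-1}(f(x)-f(y))\,g(x)/\|g(x)\|$ satisfies $f(y')\le f(x)$. Pseudoconvex functions are quasiconvex, so $\langle g(x),y'-x\rangle\le0$, which gives (7).

The next lemma explains why a gradient bounded away from zero saves one dimension.

**Lemma 2.** *There are constants $\Delta^*,C_1>0$ such that, whenever $\Delta_k\le\Delta^*$, some vector $v_k$ with $\|v_k\|\le C_1\sqrt{\Delta_k}$ satisfies*

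$$f_k-f(y)\le2K\big(\langle v_k,x_k-y\rangle+\Delta_k\big)\quad\text{if }y\in D,\ f(y)\le f_k. \tag{8}$$

*In the class $\mathcal P_n$ the vector $v_k$ can be chosen with one coordinate equal to zero.*

**Proof.** Let $x_k+s$ minimize $\varphi_k$ on $D$, and put $v=-2\varepsilon_ks$. Then $\langle g_k-v,y-x_k-s\rangle\ge0$ for $y\in D$, that is,

$$\langle g_k-v,x_k-y\rangle\le-\langle g_k-v,s\rangle=\Delta_k-\varepsilon_k\|s\|^2.$$

Taking $y=x_k$ gives $\|v\|^2\le4\bar\varepsilon\Delta_k$. For general $y\in D$ we get $\langle g_k,x_k-y\rangle\le\langle v,x_k-y\rangle+\Delta_k$. By (7), the choice $v_k=v$ satisfies (8).

In the class $\mathcal P_n$, choose a coordinate $i$ with $|g_k^{(i)}|\ge\|g_k\|/\sqrt n$, and put $t=v^{(i)}/g_k^{(i)}$ and $v_k=v-tg_k$. Then $v_k^{(i)}=0$ and $\|v_k\|\le(1+\sqrt n)\|v\|$. Also $|t|\le\sqrt n\|v\|/\theta\le1/2$ if $\Delta^*$ is small. Finally,

$$(1-t)\langle g_k,x_k-y\rangle\le\langle v_k,x_k-y\rangle+\Delta_k,$$

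and (7) again gives (8). ■

The exponent $p$ comes from the following packing estimate. Its proof passes to a parallel body, a device familiar from Dudley's work on convex sets [5].

**Lemma 3.** *Let $d\ge2$, and let $u_j,w_j$ be finite or infinite sequences in the unit ball of $\mathbb R^d$ such that*

1) $\alpha_j=\langle u_j,w_j\rangle>0$;

2) $\langle u_j,w_l\rangle\le\alpha_j/4$ *for $l>j$.*

*Then $\sum_j\alpha_j^{d/2}\le C$, where $C$ depends only on $d$.*

**Proof.** Put $\hat w_j=w_j/\|w_j\|_\infty$ and $\hat\alpha_j=\langle u_j,\hat w_j\rangle\le\sqrt d$. Fix an integer $r\ge0$ and a facet of the cube $[-1,1]^d$. Consider only those $j$ for which $\hat w_j$ lies on this facet and $2^{-r-1}<\|w_j\|_\infty\le2^{-r}$. For such indices,

$$\hat\alpha_j\ge2^r\alpha_j,\qquad \langle u_j,\hat w_l\rangle\le2^{r-1}\alpha_j\le\hat\alpha_j/2\quad(l>j).$$

Let $H$ be the hyperplane containing the facet. Normalizing the component of $u_j$ parallel to $H$, we obtain a unit vector $e_j$ with $\langle e_j,\hat w_j-\hat w_l\rangle\ge\hat\alpha_j/2$ for $l>j$. If $j$ is the last index, take any unit vector parallel to $H$. Consider the caps

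$$Q_j=\{x\in H:\ \|x-\hat w_j\|\le\sqrt d,\ \ \langle e_j,x-\hat w_j\rangle>\sqrt d-\hat\alpha_j/2\}.$$

If $x\in Q_j$ and $l>j$, then $\langle e_j,x-\hat w_l\rangle>\sqrt d$, so $x\notin Q_l$. The caps are therefore disjoint, and they lie in a ball of radius $2\sqrt d$.

The cap $Q_j$ has height $\hat\alpha_j/2$ and, for $d\ge3$, base radius at least $(\hat\alpha_j/2)^{1/2}$. Its $(d-1)$-dimensional volume is thus at least $\hat\alpha_j^{d/2}/C$. Hence the indices under consideration contribute at most $C2^{-rd/2}$ to $\sum\alpha_j^{d/2}$. It remains to sum over $r$ and over the $2d$ facets. ■

**Convergence Theorem.** *Let problem* (1) *belong to a class of effective dimension $d$. Then:*

1) *if $\sum\sigma_k=\infty$, every bounded run is minimizing;*

2) *if Condition $S_d$ holds, every run is minimizing;*

3) *if $d\ge2$, $\bar x\in D$, $\delta>0$, and $f_N\ge f(\bar x)+\delta$, then*

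$$\sum_{k=1}^N\frac{\sigma_k^{\,p}}k\le C, \tag{9}$$

*where $C$ depends only on $n,\lambda,\varepsilon_0,\varkappa,M,\theta,\delta$ and on upper bounds for $\|x_0-\bar x\|$ and $f_0-f(\bar x)$.*

**Proof.** Fix $\bar x\in D$ and $\delta>0$, and move the origin to $\bar x$. Put $F=f_0-f(0)$ and $\beta=\delta/(4K)$. Let $J\ge0$ be the least integer with $256^{-J}\le\min\{\beta,\Delta^*\}$. For $j\ge J$ let $k_j$ be the first index $k$ such that

$$f_k\ge f(0)+\delta,\qquad\Delta_k\le256^{-j}.$$

Those $j$ for which $k_j$ exists form an interval $\mathcal J$ of integers beginning at $J$, possibly empty or infinite. The sequence $k_j$ is nondecreasing.

For $j\in\mathcal J$ put $z_j=x_{k_j}$ and $u_j=16^jv_{k_j}/C_1$, so that $\|u_j\|\le1$. Inequality (8) with $y=0$ gives $\langle v_{k_j},z_j\rangle\ge\beta\ge\Delta_{k_j}$. With $y=z_l$, $l>j$, it gives $\langle v_{k_j},z_l\rangle\le\langle v_{k_j},z_j\rangle+\Delta_{k_j}$. Thus

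$$\langle u_j,z_j\rangle\ge16^j\beta/C_1,\qquad\langle u_j,z_l\rangle\le2\langle u_j,z_j\rangle\quad(l>j). \tag{10}$$

In the class $\mathcal P_n$, divide $\mathcal J$ into at most $n$ groups according to which coordinate of $u_j$ vanishes. Within a group, deleting that coordinate from the vectors $u_j,z_j$ preserves their inner products in (10) and does not increase their norms. In the class $\mathcal C_n$ take a single group. In both cases each group gives a system (10) in $\mathbb R^d$.

I. Suppose that $\sum\sigma_k=\infty$ and the run is not minimizing. Choose $\bar x,\delta$ so that $f_k\ge f(\bar x)+\delta$ for all $k$. By (6), $\sum\sigma_k\Delta_k<\infty$. Hence $\liminf\Delta_k=0$, and $\mathcal J$ is infinite. By (10), $\|z_j\|\to\infty$, which proves assertion 1).

If $d=0$, then $u_j=0$, contrary to (10). If $d=1$, take infinitely many indices from one group for which the numbers $u_j$ have the same sign, say positive. Along these indices the first inequality in (10) gives $z_l\to+\infty$, whereas the second gives $z_l\le2z_j$ for $l>j$. This contradiction proves assertion 2) for $d\le1$.

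II. Let $d\ge2$. Assertion 2) follows from assertion 3), which we now prove. For $j\in\mathcal J$ put $c_j=\sqrt{\sigma_{k_j}}$. If $k<k_j$, then $\sqrt{\sigma_k\Delta_k}\ge16^{-j}c_j$, so by (6)

$$\|x_{k+1}-x_k\|\le\frac{16^j}{\mu c_j}(f_k-f_{k+1}). \tag{11}$$

Define $E_J=\|x_0\|+(f_0-f(z_J))/\mu>0$ and $E_j=(f(z_{j-1})-f(z_j))/\mu$ for $j>J$, and put

$$T_j=\sum_{i=J}^j2^{i-j}E_i,\qquad R_j=\frac{16^jT_j}{c_j}.$$

Then $\sum T_j\le2(\|x_0\|+F/\mu)$. Since $c_j$ is nonincreasing and $T_{j+1}\ge T_j/2$, we have $R_{j+1}\ge8R_j$. By (11),

$$\|z_j\|\le\sum_{i=J}^j\frac{16^iE_i}{c_i}\le R_j.$$

Put $w_j=z_j/R_j$ and $\alpha_j=\langle u_j,w_j\rangle$. From (10) we obtain $c_j\le C\alpha_jT_j$ and $\langle u_j,w_l\rangle\le\alpha_j/4$ for $l>j$. Lemma 3, applied to each group, gives $\sum\alpha_j^{d/2}\le C$. As $2p=d/(d+2)$, the weighted inequality between the means yields

$$\sum_{j\in\mathcal J}c_j^{2p}\le C\sum_{j\in\mathcal J}\big(\alpha_j^{d/2}\big)^{\frac2{d+2}}\,T_j^{\frac d{d+2}}\le C\sum_{j\in\mathcal J}\big(\alpha_j^{d/2}+T_j\big)\le C. \tag{12}$$

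Now let $j\ge J$ and $m=512^j\le N$. If $k_j$ exists and $k_j\le m$, then $\sigma_m\le c_j^2$. Otherwise $\Delta_k>256^{-j}$ for all $k<m$. In that case (6) gives $\mu m\sigma_m256^{-j}\le F$, that is, $\sigma_m\le2^{-j}F/\mu$. By monotonicity of $\sigma_k$ and (12),

$$\sum_{k=1}^N\frac{\sigma_k^{\,p}}k\le512\sum_{j\ge0:\ 512^j\le N}\sigma_{512^j}^{\,p}\le512\Big(J+\sum_{j\in\mathcal J}c_j^{2p}+C\sum_{j\ge0}2^{-jp}\Big)\le C.\qquad■$$

We turn to necessity. We need a converse to Lemma 3 in which each functional is positive at two consecutive points, so that a run can travel from one to the next. It is obtained by cutting small caps from a paraboloid, layer after layer. Successive cuts of plane convex sets were used for another purpose in [3].

**Lemma 4.** *Suppose that $d\ge2$, $1\ge a_1\ge a_2\ge\dots>0$, and $\sum a_j^{d/2}\le\Sigma<\infty$. Then there are vectors $w_0,w_1,\ldots$ and $u_1,u_2,\ldots$ in $\mathbb R^d$, of norm at most $U=U(d,\Sigma)$, such that*

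$$\langle u_j,w_{j-1}\rangle\ge a_j,\qquad\langle u_j,w_j\rangle\ge a_j,\qquad\langle u_j,w_l\rangle\le0\quad(l>j). \tag{13}$$

**Proof.** Put $m=d-2$. Divide the positive integers into consecutive blocks $I_1,I_2,\ldots$ as follows. If $j$ is the first element of $I_r$, put $A_r=a_j$ and $n_r=\lfloor A_r^{-1/2}\rfloor$, and let $I_r$ have $(n_r+1)^m$ elements. The number $\rho_r=1/n_r$ satisfies $A_r\le\rho_r^2\le4A_r$.

We have $\sum_{j\in I_r}a_j^{d/2}\ge A_r^{-m/2}A_{r+1}^{1+m/2}$. Distinguishing whether or not $A_{r+1}\le A_r/2$, we get

$$A_{r+1}\le\tfrac12A_r+2^{m/2}\sum_{j\in I_r}a_j^{d/2}.$$

Hence $\sum A_r\le2+2^{1+m/2}\Sigma$, and the numbers $t_r=\sum_{i\ge r}\rho_i^2$ are bounded in terms of $d$ and $\Sigma$.

Enumerate the grid $\{0,\rho_r,\dots,1\}^m$ as $q_j$, $j\in I_r$, going back and forth along its rows. Consecutive points are then at distance $\rho_r$. By induction on $m$, such an enumeration can start at any vertex of the cube, and it ends at a vertex. Start each block where the preceding one ended. For $m=0$ the grid is a single point. Set $q_0=q_1$, and assign the index $0$ to $I_1$.

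For $j\in I_r$ define

$$w_j=\big(q_j,\ t_r-\|q_j\|^2,\ 1\big),$$

and, if $j\ge1$,

$$b_j=\tfrac12(q_{j-1}+q_j),\qquad u_j=4\big(2b_j,\ 1,\ \tfrac12\rho_r^2-t_r-\|b_j\|^2\big).$$

These vectors are bounded as required, and for $l\in I_{r'}$

$$\langle u_j,w_l\rangle=4\big(\tfrac12\rho_r^2+t_{r'}-t_r-\|q_l-b_j\|^2\big).$$

If $l\in\{j-1,j\}$, then $t_{r'}\ge t_r$ and $\|q_l-b_j\|\le\rho_r/2$, so the right side is at least $\rho_r^2\ge a_j$. If $l>j$ and $r'=r$, then $q_l$ is a grid point other than $q_{j-1}$ and $q_j$, so $\|q_l-b_j\|\ge\rho_r$. If $r'>r$, then $t_{r'}-t_r\le-\rho_r^2$. In the last two cases the right side is negative. ■

Write $\varepsilon=\varepsilon_0$. Given vectors of norm at most $U$ satisfying (13) with $0<a_j\le1$, define

$$h(z)=\frac{\varepsilon}{U^2}\sum_{j\ge1}4^{-j}\langle u_j,z\rangle_+^2.$$

This function is convex and positively homogeneous of degree 2. Its gradient is Lipschitz with constant $2\varepsilon$, so it satisfies Condition A with $\varkappa=\varepsilon$. Consider the two problems

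$$\text{(I)}\ \ D=\mathbb R^d,\ \ f=h;\qquad\qquad\text{(II)}\ \ D=\{(z,t)\in\mathbb R^{d+1}:t\ge h(z)\},\ \ f(z,t)=t.$$

They belong to $\mathcal C_d$ and $\mathcal P_{d+1}$ respectively. In both, $\varkappa=\varepsilon$, $f^*=0$, and $0\in X^*$.

Call a transition $x_k\to x_{k+1}$ a *$\sigma$-step* if the point $y_k=x_k+(x_{k+1}-x_k)/\lambda$ lies in $D$ and satisfies $\varphi_k(y_k)\le-\sigma\Delta_k$ with $\varepsilon_k=\varepsilon$. A $\sigma$-step is also a $\sigma'$-step for every $\sigma'\le\sigma$. By Lemma 1, a sequence of $\sigma_k$-steps through nonoptimal points of $D$ is a run of both algorithms, with either test.

**Lemma 5.** *There are constants $B\ge1$ and $C$, depending only on $U,\lambda,\varepsilon$, with the following property. Suppose that*

1) *$j$ ranges over a finite or infinite interval of integers beginning at $J\ge1$;*

2) *the numbers $c_j>0$ satisfy $2B\sum_jc_j/a_j\le1$.*

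*Then each of the problems* (I), (II) *has a feasible sequence along which $1\le f\le3$, divided into consecutive stages $j=J,J+1,\ldots$, such that stage $j$ consists of at least $4^j$ transitions, all of them $c_j^2$-steps. The first point is $z_0$ in* (I) *and $(z_0,h(z_0)+4^{-J})$ in* (II), *where $\|z_0\|\le C2^J/a_J$ and $\|\nabla h(z_0)\|\le C2^{-J}$.*

**Proof.** The constants $C$ below do not depend on $B$. Let $V_j$ be the convex cone generated by $w_{j-1}$ and $w_j$. For $z\in V_j$, relations (13) give $\langle u_j,z\rangle\ge a_j\|z\|/U$ and $\langle u_i,z\rangle\le0$ for $i\le j-2$. Using the Cauchy–Schwarz inequality for the gradient, we obtain

$$\|z\|\le C\frac{2^j}{a_j}\sqrt{h(z)},\qquad\|\nabla h(z)\|\le C2^{-j}\sqrt{h(z)}\qquad\forall z\in V_j. \tag{14}$$

The arc $\Gamma_j=V_j\cap\{h=1\}$ joins $w_{j-1}/\sqrt{h(w_{j-1})}$ to $w_j/\sqrt{h(w_j)}$. It is either a point or a part of the boundary of the plane convex set $V_j\cap\{h\le1\}$. A convex set inside a disc has perimeter at most that of the disc, so $\Gamma_j$ has length at most $C2^j/a_j$.

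Divide $\Gamma_j$ into $N_j=\lceil4^j/(a_jc_j)\rceil\ge4^j$ arcs of equal length. Number the small arcs of $\Gamma_J,\Gamma_{J+1},\ldots$ consecutively, and let $\xi_k,\xi_{k+1}$ be the endpoints of the $k$th one, $k\ge0$. If it is one of the arcs of $\Gamma_j$, assign $k$ to stage $j$ and put $r_k=2^{-j}c_j$. Then

$$\|\xi_{k+1}-\xi_k\|\le Cr_k,\qquad B\sum_kr_k^2\le2B\sum_jc_j/a_j\le1.$$

Set $\tau_k=1+B\sum_{i\ge k}r_i^2\in[1,2]$ and $z_k=\sqrt{\tau_k}\,\xi_k$, so that $h(z_k)=\tau_k$. The bounds on $z_0$ follow from (14). In stage $j$, (14) also gives $\|\nabla h(z_k)\|\le C2^{-j}$ and

$$\|z_{k+1}-z_k\|\le Cr_k+Br_k^2\|\xi_k\|\le Cr_k(1+Bc_j/a_j)\le Cr_k.$$

In problem (I) take $x_k=z_k$. In problem (II) take $x_k=(z_k,h(z_k)+e_k)$, where $e_k$ falls from $4^{-j}$ to $4^{-j-1}$ in $N_j$ equal decrements during stage $j$. Each decrement is at most $4^{-j}c_j\le r_k$. In both problems, during stage $j$,

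$$f_k-f_{k+1}\ge Br_k^2,\qquad\|x_{k+1}-x_k\|\le Cr_k,\qquad\Delta_k\le C4^{-j}. \tag{15}$$

For (I) this is immediate. For (II) the second inequality uses $Br_k\le1$. The third holds because $t\ge h(z_k)+\langle\nabla h(z_k),z-z_k\rangle$ on $D$, which implies

$$\Delta_k\le e_k+\|\nabla h(z_k)\|^2/(4\varepsilon). \tag{16}$$

By convexity, $\langle g_k,x_{k+1}-x_k\rangle\le f_{k+1}-f_k$. Hence (15) gives

$$\varphi_k(y_k)+c_j^2\Delta_k\le(-B/\lambda+C)\,r_k^2\le0$$

for large $B$.

It remains to verify that $y_k\in D$ in problem (II). By (2) and convexity,

$$h\Big(z_k+\frac{z_{k+1}-z_k}\lambda\Big)\le h(z_k)+\frac{h(z_{k+1})-h(z_k)}\lambda+Cr_k^2.$$

The height of $y_k$ above the graph of $h$ is therefore at least

$$e_k-\frac{e_k-e_{k+1}}\lambda-Cr_k^2\ge4^{-j}\Big(\frac14-\frac{c_j}\lambda-Cc_j^2\Big).$$

Since $c_j\le1/(2B)$, this is nonnegative for large $B$. ■

**Divergence Theorem.** *Suppose that Condition $S_d$ fails. Then, for any $\lambda$ and $\varepsilon_0$, each class of effective dimension $d$ contains a problem with $X^*\ne\varnothing$ and an infinite run such that $f_k\ge f^*+1$ for all $k$. The same sequence is a run of both algorithms, with either test. For $d\ge2$ the problem can be taken unconstrained in $\mathcal C_d$, and with a linear objective in $\mathcal P_{d+1}$.*

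**Proof.** I. Let $d\le1$, so that $\sum\sigma_k<\infty$. Take $f(x)=x^{(1)}$, with constant gradient $g$, and $D=[0,b]^n$, where $b=1+\sum\sigma_k/(2\varepsilon)$. This problem lies in both classes. Start at $x_0=bg$ and use $s_k=-\sigma_kg/(2\varepsilon)$. Then $y_k\in D$, $f_k\ge1$, and

$$\varphi_k(y_k)=-\frac{2\sigma_k-\sigma_k^2}{4\varepsilon}\le-\frac{\sigma_k}{4\varepsilon}\le-\sigma_k\Delta_k.$$

II. Let $d\ge2$. Put $c_j=\sqrt{\sigma_{2^j}}$ and $a_j=c_j^{2/(d+2)}$. Then

$$a_j^{d/2}=c_j/a_j=\sigma_{2^j}^{\,p},$$

and these numbers have a finite sum by Cauchy's condensation test. In particular, $\sigma_k\to0$. Apply Lemma 4, and then Lemma 5 on the interval $j\ge J$, with $J$ so large that its hypothesis 2) holds.

Renumber the resulting sequence so that it starts at an index $k_*\ge2^J$. Every index $k$ of stage $j$ then satisfies $k\ge2^j$, and hence $\sigma_k\le c_j^2$. Thus all transitions with $k\ge k_*$ are $\sigma_k$-steps. We must still supply the points $x_k$ for $k<k_*$, where $\sigma_k$ may be as large as 1.

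In problem (I), define them backwards. Let $x_k$ be the fixed point of the map $x\mapsto x_{k+1}+\lambda\nabla h(x)/(2\varepsilon)$, which is a contraction with constant $\lambda$. Then $y_k=x_k-g_k/(2\varepsilon)$ minimizes $\varphi_k$ exactly, and $f_k\ge f_{k+1}\ge1$ by (2).

In problem (II), let $(z,h(z)+4^{-J})$ be the first point given by Lemma 5. For $k\le k_*$ put $x_k=(z,h(z)+e_k)$, where

$$e_{k_*}=4^{-J},\qquad e_{k+1}=e_k-\lambda\min\{e_k,1/(2\varepsilon)\}.$$

The right side is an increasing bijection of $(0,\infty)$ as a function of $e_k$, so these relations determine $e_0>\dots>e_{k_*}$. Here $s_k=(0,-\min\{e_k,1/(2\varepsilon)\})$, and $y_k\in D$.

If $e_k\ge1/(2\varepsilon)$, then $y_k$ minimizes $\varphi_k$ exactly. Otherwise $\varphi_k(y_k)\le-e_k/2$, while $\Delta_k\le Ce_k$ by (16) and $e_k\ge4^{-J}$. The transition is then a $\sigma_k$-step provided that $\sigma_k\le1/(2C)$. In this second case $e_k=4^{-J}(1-\lambda)^{k-k_*}<1/(2\varepsilon)$, so $k_*-k$ is bounded independently of $k_*$. Since $\sigma_k\to0$, it suffices to take $k_*$ large. ■

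The two theorems together prove the announced criterion. They also have a consequence in the setting of [6], where the accuracy is fixed and $D$ is compact. The iteration bound obtained there is linear in $1/\sigma$, but it involves the diameter of $D$. If the diameter is replaced by the initial distance to $X^*$, the dependence on $\sigma$ is no longer polynomial.

**Corollary.** *Let $d\ge2$ and $\sigma_k\equiv\sigma$.*

1) *If $\bar x\in X^*$ and $C$ is the constant in* (9), *then $f_N-f^*<\delta$ for all $N\ge\exp(C\sigma^{-p})$.*

2) *There are $c,C>0$, depending only on $d,\lambda,\varepsilon_0$, such that for all small $\sigma$ each of the classes $\mathcal C_d$, $\mathcal P_{d+1}$ contains a problem with compact $D$ and $\varkappa=\varepsilon_0$ (and $M=\theta=1$ in the second class) that has a run with*

$$\operatorname{dist}(x_0,X^*)\le C,\qquad1\le f_k-f^*\le3\quad\text{for all }k\le\exp(c\sigma^{-p}).$$

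**Proof.** Assertion 1) follows from (9), since $\sum_{k\le N}1/k>\ln N$.

For assertion 2), put $a_j=\max\{\sigma^{1/(d+2)},2^{-j}\}$ for $j\le\sigma^{-p}$ and $a_j=2^{-j}$ otherwise. Then $\sum a_j^{d/2}\le2$, so the constants in Lemmas 4 and 5 do not depend on $\sigma$. Take $c_j=\sqrt\sigma$ for $1\le j\le m=\lfloor\sigma^{-p}/(2B)\rfloor$. Since $c_j/a_j\le\sigma^p$, Lemma 5 applies and gives at least $4^m$ consecutive $\sigma$-steps with $1\le f\le3$. Also $\|x_0\|\le C$, because $a_1\ge1/2$.

Finally, intersect $D$ with a closed ball containing the origin and the finitely many points $x_k,y_k$. This preserves $f^*=0$ and can only decrease $\Delta_k$, so (3) remains valid. ■

The proof of the Convergence Theorem uses the method only through (6) and (8). It therefore covers other line searches. For example, let $f$ be convex on $\mathbb R^n$ with Lipschitz gradient, let the cosine of the $k$th descent angle be at least $\sqrt{\sigma_k}$, and let the steps satisfy the Wolfe conditions with fixed constants. The estimates in [9, Sec. 3.2] give (6) with $\Delta_k=\|g_k\|^2$, and (8) holds with $v_k=g_k$. Thus $S_n$ implies $f_k\to f^*$. We do not claim necessity for Wolfe steps. Likewise, for nonmonotone accuracies our results give only the sufficient condition $S_d$ for the sequence $\min_{i\le k}\sigma_i$.

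For convex problems in an infinite-dimensional Hilbert space, the criterion is $\sum\sqrt{\sigma_k}/k=\infty$. To prove sufficiency, replace Lemma 3 by the trivial bound $\alpha_j\le1$. This gives $c_j\le CT_j$, and hence the conclusion of (12) with $p=1/2$. To prove necessity, replace Lemma 4 by an orthonormal sequence $w_j$, with $u_j=w_{j-1}+w_j$ and $a_j=1$. Then (13) holds and $\sum c_j/a_j=\sum\sqrt{\sigma_{2^j}}<\infty$, so the construction for problem (I) applies unchanged.

## Literature Cited

1. A. Auslender and J.-P. Crouzeix, "Well behaved asymptotical convex functions," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **6**, suppl., 101–121 (1989).
2. E. G. Birgin, J. M. Martínez, and M. Raydan, "Inexact spectral projected gradient methods on convex sets," *IMA J. Numer. Anal.*, **23**, 539–559 (2003).
3. J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, **362**, 3319–3363 (2010).
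4. S. Bonettini, I. Loris, F. Porta, and M. Prato, "Variable metric inexact line-search-based methods for nonsmooth optimization," *SIAM J. Optim.*, **26**, 891–921 (2016).
5. R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, **10**, 227–236 (1974).
6. Z. R. Gabidullina, "Relaxation methods with step regulation for solving constrained optimization problems," *J. Math. Sci.*, **73**, No. 5, 538–543 (1995).
7. C.-P. Lee and S. J. Wright, "Inexact successive quadratic approximation for regularized optimization," *Comput. Optim. Appl.*, **72**, 641–674 (2019).
8. E. D. Livshits and V. N. Temlyakov, "On the convergence of weak greedy algorithms," *Proc. Steklov Inst. Math.*, **232**, 229–239 (2001).
9. J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York (2006).
10. W. Peng, H. Zhang, and X. Zhang, "Global complexity analysis of inexact successive quadratic approximation methods for regularized optimization under mild assumptions," arXiv:1808.04291 (2018).
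11. F. Plastria, "Lower subdifferentiable functions and their minimization by cutting planes," *J. Optim. Theory Appl.*, **46**, No. 1, 37–53 (1985).
12. C. Wang and N. Xiu, "Convergence of the gradient projection method for generalized convex minimization," *Comput. Optim. Appl.*, **16**, 111–120 (2000).
13. Z. Wei, L. Qi, and H. Jiang, "Some convergence properties of descent methods," *J. Optim. Theory Appl.*, **95**, 177–188 (1997).
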